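# Fully Consistent versus Robust Extensions of Partially Defined Boolean Functions: Tight Bounds for Circuit Size

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider a partially defined Boolean function of $n$ variables in which each vector has at most $k$ missing bits. We prove that if every way of filling in these bits admits an extension of circuit size $s\ge n^6$, then a single circuit of size
$$O\Bigl(s\cdot\min\Bigl\{2^k,\ \frac{n}{\log(2n/k)}\Bigr\}\Bigr)$$
is correct for all of them. This factor is best possible up to a constant for all $1\le k\le n$. The proof starts from a result for arbitrary classes: full consistency with a class $\mathcal C$ implies that a majority of $2k-1$ members of $\mathcal C$ is robust on all but $8\ln|\mathcal C|$ vectors. For DNFs and decision trees, in contrast, robustness can require exponential size even when every completion has an extension of polynomial size.

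## 1 Introduction and definitions

Let $\mathbb B=\{0,1\}$ and $\mathbb M=\{0,1,*\}$, where $*$ stands for a missing bit. A *partially defined Boolean function with missing bits* (a *pBmb*) is a pair $(\tilde T,\tilde F)$ of subsets of $\mathbb M^n$. We call their elements the *true* and the *false examples*. For $a\in\mathbb M^n$, let $B(a)\subseteq\mathbb B^n$ be the subcube of vectors which agree with $a$ in its known bits. For $P\subseteq\mathbb M^n$, let $[P]=\bigcup_{a\in P}B(a)$.

A *completion* of a pBmb selects one vector $x_a\in B(a)$ for each example $a$. A function $f:\mathbb B^n\to\mathbb B$ is an *extension* of this completion if $f(x_a)=1$ for $a\in\tilde T$ and $f(x_a)=0$ for $a\in\tilde F$.

Boros, Ibaraki and Makino [2, 3] studied two ways of saying that a class $\mathcal C$ of Boolean functions explains the data regardless of the missing bits. The pBmb is *fully consistent* with $\mathcal C$ if each completion has an extension in $\mathcal C$. It has a *robust extension* in $\mathcal C$ if one member of $\mathcal C$ extends all completions. The two notions differ in the order of two quantifiers. It is shown in [2] that they coincide for several large families of classes, among them the classes closed under conjunction and disjunction, and that they differ for others, such as the threshold functions.

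Those equivalence theorems place no limit on the size of an extension. An explanation of data, however, is normally expected to be small. In this paper we ask how much larger a robust extension must be than the extensions of the individual completions.

For Boolean circuits we determine the answer up to a constant factor. If each example has at most $k$ missing bits, and the size allowed for the completions is at least $n^6$, then the worst-case increase is of order
$$\rho(n,k)=\min\Bigl\{2^k,\ \frac n{\log(2n/k)}\Bigr\}.$$
Thus the price of robustness doubles with each missing bit until $k$ is about $\log n$. It then stays at order $n/\log n$ up to $k=n^{0.99}$, and it reaches order $n$ only when a constant fraction of the bits may be missing. In particular it is never more than linear in $n$. If the data have no small robust circuit, then some single completion already has no much smaller circuit.

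## 2 Extensions of pBmbs and their size

Throughout the paper, $m$ is the number of examples, and $k$ is an upper bound on the number of missing bits in one example, with $1\le k\le n$. We assume $n\ge2$, write $\log$ for the binary logarithm, and put
$$\ell=\log(2n/k).$$
All implied constants are absolute.

Let us say that $f$ *errs* at a vector of $[\tilde T]$ if it is 0 there, and at a vector of $[\tilde F]$ if it is 1 there. It *fails* on an example $a$ if it errs at some vector of $B(a)$. A robust extension is a function which fails on no example. We always assume $[\tilde T]\cap[\tilde F]=\emptyset$, as full consistency with any class implies.

Circuits consist of arbitrary gates with two inputs. The *size* of a function is the least number of gates in a circuit for it, and $\mathcal C_s$ is the class of functions of size at most $s$. We shall compare the following two quantities:

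- $\mathrm{fc}(\tilde T,\tilde F)$, the least $s$ for which the pBmb is fully consistent with $\mathcal C_s$;
- $\mathrm{re}(\tilde T,\tilde F)$, the least $s$ for which it has a robust extension in $\mathcal C_s$.

Clearly $\mathrm{fc}\le\mathrm{re}$. In the other direction, Theorem 1 of [2] forms a robust extension as a disjunction of conjunctions of extensions of completions. It suffices there to fill all true examples by one string of $k$ bits, and all false examples by another. This gives an increase in size by a factor $O(4^k)$, which is the best earlier bound known to us.

Let us mention some related work. Combining the minimax theorem with a majority vote is a well-known technique in circuit complexity [11]. Minimax and voting arguments are also central to adversarially robust learning [8, 15]; see [9, 14] for recent bounds on sample size. Those learning results compete with the best robust member of the class. Under full consistency, every member of the class may fail on every example.

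The hypothesis of full consistency has the form used in the colourful Helly theorem of Lovász (see [1]), but we assume no convexity. Models which are optimal for all completions at once are studied in [20]. Robust classification can be much harder than classification of the unperturbed data [6], and so it matters that $\mathrm{fc}$ refers to the hardest completion. Finally, we only require a circuit to be correct on Boolean vectors. Requiring it to give the answer in three-valued logic can cost an exponential factor [10].

Section 3 prepares two circuit constructions. Section 4 treats arbitrary classes, Section 5 proves the bounds for circuits, and Section 6 shows that DNFs and decision trees behave differently.

## 3 Circuits separating vectors and subcubes

We shall use three standard facts (see e.g., [19]). First, $\log|\mathcal C_s|=O(s\log s)$ for $s\ge n$. Second, a symmetric function of $R$ variables has size $O(R)$. Third, every function of $b$ variables has size $O(2^b/b)$ [13].

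A function *separates* $X$ from $Y$ if it is 1 on $X$ and 0 on $Y$. Let
$$H(x,y)=x\log(2+y/x),\qquad H(0,y)=0,$$
and note that $H$ is nondecreasing in both arguments. The next lemma is a form of the classical entropy bounds for partial functions (see [16]). We include a short proof by a cascade of hash filters, as in [4].

**Lemma 1** *Let $X,Y\subseteq\mathbb B^n$ be disjoint, and let $z\ge n^3$. Then $X$ can be separated from $Y$ in size $O\bigl(H(|X|,|Y|)/\log z+z\bigr)$.*

**Proof.** Suppose $|X|\le M$, where $1\le M\le2^n$, and let $b=\lceil\log 2M\rceil$. For a random linear map $h:\mathbb B^n\to\mathbb B^b$ over $GF(2)$, a given $y\in Y$ satisfies $h(y)\in h(X)$ with probability at most $1/2$. Hence some test of the form "$h(x)\in h(X)$" accepts all of $X$ and at most half of $Y$. Its size is $O(M/\log 2M+n^2)$. After this test, it remains only to separate $X$ from the accepted part of $Y$. The same step can be made with the roles of the two sets exchanged.

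Now let $M=|X|\ge1$. After $\lceil\log(2+|Y|/M)\rceil$ steps, both sets have at most $M$ elements. From then on we alternate the roles, so that every two steps halve this bound. There are $O(n)$ steps in all, and their total size is
$$O\bigl(H(M,|Y|)/\log 2M+n^3\bigr).$$
If $M\ge\sqrt z$, this is the stated bound. Otherwise $H(M,|Y|)=O(Mn)=O(z)$. $\square$

Part (i) of the following lemma uses Lupanov's method of sharing short terms [12]. Part (ii) saves a further factor $\ell$ when only a limited number of subcubes must be avoided.

**Lemma 2** *Let $n^6\le s\le2^n$, and let $P,Q\subseteq\mathbb M^n$ have at most $k$ missing bits per vector.*

*(i) The characteristic function of $[P]$ has size $O(|P|\,n/\log s+s)$.*

*(ii) If $[P]\cap[Q]=\emptyset$, $|P|=O(s\log s)$ and $|Q|=O(ns\log s)$, then $[P]$ can be separated from $[Q]$ in size $O(sn/\ell)$.*

**Proof.** Put $L=\log s$. For (i), split the variables into blocks of length at most $\lceil L/4\rceil$, using $O(n/L)$ blocks. Computing all terms on each block takes $O(ns^{0.4})=O(s)$ gates. Each subcube is then a conjunction of $O(n/L)$ of these terms.

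For (ii), we may assume by (i) that $\ell$ exceeds a large constant. Then $n$ is large too, and $|P|,|Q|\le s^2$. We distinguish two cases.

*Case 1: $\ell L\ge n$.* There are at most $2^\lambda$ possible sets of missing positions, where $\lambda=k\log(en/k)$. Since $k=2n2^{-\ell}$, we have
$$\max\{k,\log n\}\le\lambda\le4n\ell2^{-\ell}\le\frac n{8\ell}\le\frac L8 .$$
Let $P_S$ consist of the vectors of $P$ whose set of missing positions is $S$. Deleting the coordinates in $S$ turns $P_S$ and $[Q]$ into disjoint sets $X_S$ and $Y_S$ of Boolean vectors. As $|Y_S|=O(2^knsL)$, the monotonicity of $H$ gives
$$H(|X_S|,|Y_S|)=O\bigl((|P_S|+2^{-\lambda}sL)\,\lambda\bigr).$$
These quantities sum to $O(sL\lambda)$. Apply Lemma 1 with $z=\sqrt s$ to each $S$, and take the disjunction. The total size is $O(s\lambda+2^\lambda\sqrt s)=O(sn/\ell)$.

*Case 2: $\ell L<n$.* Assign the coordinates independently and uniformly to $w=\lceil n/(\ell L)\rceil$ blocks, and put $u=\lceil8L/\ell\rceil$. A given vector has at least $u$ missing bits in a given block with probability at most
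$$\Bigl(\frac{ek}{uw}\Bigr)^u\le\bigl(\ell^22^{-\ell}\bigr)^u\le2^{-\ell u/2}\le s^{-4}.$$
A given block has more than $8\ell L$ coordinates with probability at most $(e/8)^{8\ell L}\le s^{-4}$. We can therefore fix a partition in which every block has at most $8\ell L$ coordinates, and every vector of $P\cup Q$ has at most $8L/\ell$ missing bits in each block.

Call a subset of a block *small* if it has at most $8L/\ell$ elements. A block has at most $(e\ell^2)^{8L/\ell}\le s^{1/8}$ small subsets. Also, a vector of $Q$ can be completed within one block in at most $s^{1/8}$ ways.

Write $x|_J$ for the vector obtained from $x$ by setting the coordinates outside $J$ to 0. Let $a\in P$ have missing set $S$, and let $b\in Q$. Some block $J$ contains a coordinate in which $a$ and $b$ have opposite known values. The vectors
$$a|_{J\setminus S}\oplus y|_{J\setminus S},\qquad y\in B(b),$$
are then nonzero, and there are at most $s^{1/8}$ of them. Over all pairs $a,b$ we obtain fewer than $s^5$ nonzero vectors. By random choice, there is a linear map $h$ with $\lceil5L\rceil$ output bits which vanishes on none of them. Consequently, the test
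$$h(x|_{J\setminus S})=h(a|_{J\setminus S})\quad\text{for every block }J\tag{1}$$
accepts $B(a)$ and rejects $[Q]$.

Cut the output of $h$ into $O(1)$ pieces of at most $\lceil L/8\rceil$ bits. For each block $J$ and each small $S'\subseteq J$, compute $h(x|_{J\setminus S'})$ and the indicators of all possible values of each piece. This takes
$$O\bigl(ns^{1/8}(n^2+ns^{1/8})\bigr)=O(s)$$
gates. Each test (1) is now a conjunction of $O(w)$ indicators. The disjunction of these tests over $a\in P$ needs $O(|P|w)=O(sn/\ell)$ further gates. $\square$

## 4 Approximate equivalence for arbitrary classes

In this section $\mathcal C$ is any class of Boolean functions on $\mathbb B^n$. For a probability distribution $\nu$ on $\mathcal C$ and an example $a$, let us define
$$p_a(\nu)=\max_{x\in B(a)}\Pr_{f\sim\nu}[f\text{ errs at }x],\qquad q_a(\nu)=1-p_a(\nu).$$
We first show that full consistency makes these errors small in total, however many examples there are. The step of maximizing a product over a convex set is familiar from the theory of antiblocking pairs [5].

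**Lemma 3** *If $(\tilde T,\tilde F)$ is fully consistent with $\mathcal C$, then some distribution $\nu$ on $\mathcal C$ satisfies*
$$\sum_ap_a(\nu)\le\sum_a\ln\frac1{q_a(\nu)}\le\ln|\mathcal C|.\tag{2}$$

**Proof.** The first inequality holds for every $\nu$. For the second, let $\nu^*$ maximize $\prod_aq_a(\nu)$, and write $q_a^*=q_a(\nu^*)$. The uniform distribution gives a positive product by full consistency, so every $q_a^*$ is positive.

Each $q_a$ is a concave function of $\nu$. Hence, for any $\nu$ and $0\le\theta\le1$,
$$\prod_a\bigl((1-\theta)q_a^*+\theta q_a(\nu)\bigr)\le\prod_aq_a^* .$$
Differentiating at $\theta=0$ gives $\sum_aq_a(\nu)/q_a^*\le m$.

Consider the game in which one player chooses $\nu$, the other chooses a distribution $\mu_a$ on $B(a)$ for each $a$, and the first player receives
$$\sum_a\frac1{q_a^*}\Pr_{f\sim\nu,\ x\sim\mu_a}[f\text{ does not err at }x].$$
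This payoff is bilinear, and we have just shown that the value of the game is at most $m$. Put $c_a(f)=\Pr_{x\sim\mu_a}[f\text{ does not err at }x]$. By the minimax theorem, the $\mu_a$ can be chosen so that $\sum_ac_a(f)/q_a^*\le m$ for all $f\in\mathcal C$. The inequality of the arithmetic and geometric means then yields
$$\prod_ac_a(f)\le\prod_aq_a^*\quad\text{for all }f\in\mathcal C.$$

Now draw the vectors $x_a\sim\mu_a$ independently. They form a completion, which always has an extension in $\mathcal C$. Therefore
$$1\le\sum_{f\in\mathcal C}\prod_ac_a(f)\le|\mathcal C|\prod_aq_a^*.\qquad\square$$

Let us draw $R$ functions independently from $\nu$, and let $1\le r\le R$. The probability that at least $r$ of them err at one common vector of $B(a)$ is at most
$$\min\Bigl\{1,\ 2^k\binom Rrp_a^{\,r}\Bigr\}\le2^{k/r}\binom Rr^{1/r}p_a,\tag{3}$$
because $\min\{1,y\}\le y^{1/r}$ for $y\ge0$. The right hand side is linear in $p_a$, and so it can be summed by means of (2).

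**Theorem 1** *Let $(\tilde T,\tilde F)$ be fully consistent with $\mathcal C$. For every $r\ge1$, there are $2r-1$ members of $\mathcal C$, not necessarily distinct, whose majority fails on at most $4\cdot2^{k/r}\ln|\mathcal C|$ examples. In particular, a majority of $2k-1$ members fails on at most $8\ln|\mathcal C|$ examples.*

**Proof.** Take $\nu$ from Lemma 3, and use (3) with $R=2r-1$. Since $\binom{2r-1}r\le4^r$, the expected number of failures is at most $4\cdot2^{k/r}\sum_ap_a$. $\square$

Let us remark that this bound is tight up to a constant whenever $r\le k/4$. Take $m$ true examples with disjoint subcubes of dimension $k$, where $m$ is large, and put $p=2^{3-k/r}\le1/2$. Let $\mathcal C$ consist of $N=\lfloor e^{3pm}\rfloor$ random functions, each value being 0 with probability $p$, independently.

A given function extends a given completion with probability at least $e^{-2pm}$. Thus full consistency is violated with probability at most $2^{km}\exp(-Ne^{-2pm})$. A given $r$-tuple of the functions has no common zero in a given subcube with probability at most $\exp(-2^kp^r)=\exp(-8^r)$. Thus some $r$-tuple lacks a common zero in at least $m/2$ subcubes with probability at most $N^r2^m\exp(-8^rm/2)$. Both probabilities tend to 0 as $m$ grows. For the resulting class, every majority of $2r-1$ members fails on at least $m/2\ge2^{k/r}\ln|\mathcal C|/48$ examples.

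The quantity $\ln|\mathcal C|$ in the last statement of Theorem 1 can be replaced by the VC-dimension, up to a constant factor. We use the following consequence of Dudley's entropy bounds ([7]; see also [18, Sections 8.1 and 8.3]). If $\mathcal H$ is a family of subsets of a finite set, of VC-dimension at most $d$ with $d\ge1$, the $w_a$ are real, and the $\sigma_a$ are independent uniform signs, then
$$\mathbb E\max_{A\in\mathcal H}\Bigl|\sum_{a\in A}\sigma_aw_a\Bigr|=O\Bigl(\sqrt{d\textstyle\sum_aw_a^2}\Bigr).\tag{4}$$

**Theorem 2** *Let $k\ge2$, and let $(\tilde T,\tilde F)$ be fully consistent with a class $\mathcal C$ of VC-dimension $d\ge1$. Then a majority of $2k-1$ members of $\mathcal C$ fails on $O(d)$ examples.*

**Proof.** Let $\nu^*$ minimize $\sum_ap_a(\nu)^2$. Write $w_a=p_a(\nu^*)$ and $W=(\sum_aw_a^2)^{1/2}$. Each $p_a$ is convex and nonnegative, so differentiation as in Lemma 3 gives $\sum_aw_ap_a(\nu)\ge W^2$ for all $\nu$. By the minimax theorem there are distributions $\mu_a$ on $B(a)$ such that
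$$\sum_aw_ae_a(f)\ge W^2\quad\text{for all }f\in\mathcal C,$$
where $e_a(f)=\Pr_{x\sim\mu_a}[f\text{ errs at }x]$.

Draw the $x_a\sim\mu_a$ independently. Some $f\in\mathcal C$ errs at none of them, and hence
$$W^2\le\mathbb E\max_{f\in\mathcal C}\sum_aw_a\bigl(e_a(f)-\mathbf 1[f\text{ errs at }x_a]\bigr).$$
For fixed vectors $x_a$, the sets $\{a\mid f\text{ errs at }x_a\}$ form a family of VC-dimension at most $d$. By the symmetrization inequality and (4), the right hand side is $O(W\sqrt d)$. Thus $W^2=O(d)$.

By the left hand side of (3), a majority of $2k-1$ functions drawn from $\nu^*$ fails on $a$ with probability at most $\min\{1,(8w_a)^k\}\le64w_a^2$. Summing over $a$ completes the proof. $\square$

**Corollary 1** *If every completion has an extension given by a formula with at most $s$ leaves, then there is a robust formula with $O(k^{5.3}s+ns\log n)$ leaves. If every completion has an extension of circuit depth at most $d$, then there is a robust extension of depth $d+O(\log n)$.*

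**Proof.** In the two cases $\ln|\mathcal C|$ is $O(s\log n)$ and $O(2^d\log n)$, respectively. The majority of $2k-1$ bits has a formula with $O(k^{5.3})$ leaves and depth $O(\log k)$ [17]. Apply Theorem 1, and correct each exceptional example by one term or one clause, using balanced trees. $\square$

## 5 The price of robustness for circuits

Theorem 1 and Lemma 2(i) already give a robust extension of size $O(ns)$. To reach $\rho(n,k)$, we have to correct the exceptional examples more cheaply. Here the logarithm in (2) is important, because it limits the number of examples for which $q_a$ is very small.

Let $n^6\le s\le2^n$, and let $(\tilde T,\tilde F)$ be fully consistent with $\mathcal C_s$. Fix a number $D=\Theta(s\log s)$ with $D\ge\ln|\mathcal C_s|$, and fix the distribution $\nu$ of Lemma 3.

**Lemma 4** *Let $P\subseteq\tilde T$ and $|P|\le8D$.*

*(i) For every $0<\varepsilon<1$ there is a function $h_\varepsilon$ of size $O\bigl(s(k+\log(1/\varepsilon))/\varepsilon\bigr)$ which fails on $O(D/\varepsilon)$ false examples, and on $O(\varepsilon D)$ of the examples $a\in P$ with $q_a\ge\varepsilon$.*

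*(ii) There is a function $h_*$ of size $O(2^ks)$ which fails on no true example and on at most $4^kD$ false examples.*

**Proof.** For (i), put $r=\lceil4(k+\ln(1/\varepsilon))\rceil$ and $R=\lceil2r/\varepsilon\rceil$. Draw $R$ functions from $\nu$, and let $h_\varepsilon(x)=1$ if at least $r$ of them are 1 at $x$. This function has size $O(Rs)$.

By (3), it fails on a false example $a$ with probability at most $2(eR/r)p_a=O(p_a/\varepsilon)$. If $a\in P$, $q_a\ge\varepsilon$ and $x\in B(a)$, then the expected number of ones at $x$ is at least $2r$. The Chernoff bound gives $\Pr[h_\varepsilon(x)=0]\le e^{-r/4}\le\varepsilon2^{-k}$. Hence $h_\varepsilon$ fails on such an $a$ with probability at most $\varepsilon$. By (2) and Markov's inequality, one choice meets both bounds.

For (ii), let $\alpha\in\mathbb B^k$, and fill the $i$-th missing bit of every true example with $\alpha_i$. Let $\mathcal C^\alpha$ consist of the members of $\mathcal C_s$ which are 1 on all the resulting vectors. Then $(\emptyset,\tilde F)$ is fully consistent with $\mathcal C^\alpha$. By Lemma 3 and (3) with $R=r=1$, some $f_\alpha\in\mathcal C^\alpha$ fails on at most $2^kD$ false examples. We take $h_*=\bigvee_\alpha f_\alpha$. $\square$

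**Theorem 3** *Let $s\ge n^6$. If a pBmb with at most $k$ missing bits per example is fully consistent with $\mathcal C_s$, then it has a robust extension of size $O(\rho(n,k)\,s)$.*

**Proof.** Every function has size $O(2^n)$, so we may assume $s\le2^n$. By Theorem 1, some function $g$ of size $O(ks)$ fails on at most $8D$ examples. Note that $k=O(\rho(n,k))$.

Let $P$ be the set of true examples on which $g$ fails. It suffices to separate $[P]$ from $[\tilde F]$ by a function $u$ of size $O(\rho(n,k)s)$. Indeed, the same construction with 0 and 1 exchanged gives a function $u'$ separating the subcubes of the failed false examples from $[\tilde T]$. Then $(g\vee u)\wedge\overline{u'}$ is a robust extension.

Let us first construct $u$ in size $O(sn/\ell)$. Put $\varepsilon=2^{-\ell/2}$. Since $k=2n2^{-\ell}$, the size of $h_\varepsilon$ is
$$O(sk\ell2^{\ell/2})=O(sn\ell2^{-\ell/2})=O(sn/\ell).$$
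Let $P'\subseteq P$ and $Q\subseteq\tilde F$ be the examples of these two sets on which $h_\varepsilon$ fails. By (2), at most $D/\ln(1/\varepsilon)$ examples have $q_a<\varepsilon$. Lemma 4 therefore gives
$$|P'|=O(D/\ell),\qquad|Q|=O(D\sqrt n).$$
By Lemma 2, size $O(sn/\ell)$ suffices both for the characteristic function $\chi$ of $[P']$ and for a function $v$ separating $[P]$ from $[Q]$. The function
$$u=\chi\vee(h_\varepsilon\wedge v)$$
is as required.

Let us next construct $u$ in size $O(2^ks)$. Let $J\ge0$ be the least integer with $2^J>k/2$, and put $\varepsilon_j=2^{-2^j}$. Define $g_j=h_{\varepsilon_j}$ for $0\le j<J$, and $g_J=h_*$. The total size of these functions is $O(sk2^{k/2}+2^ks)=O(2^ks)$.

Let $Q_j$ be the set of false examples on which $g_j$ fails. Since $4^k\le\varepsilon_J^{-4}$, we have
$$|Q_j|=O(D\varepsilon_j^{-4})\quad\text{for }0\le j\le J.\tag{5}$$
Put $P_0=P$, and for $1\le j\le J$ let $P_j$ consist of the examples of $P$ on which $g_{j-1}$ fails. We claim that
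$$\sum_{j=0}^J2^j|P_j|=O(D).\tag{6}$$
The term $j=0$ is at most $8D$. For a fixed $a$, the sum of $2^j$ over those $j\ge1$ with $q_a<\varepsilon_{j-1}$ is at most $4\log(1/q_a)$. By (2), these pairs $(a,j)$ contribute $O(D)$. By Lemma 4(i), the remaining pairs contribute $\sum_jO(2^j\varepsilon_{j-1}D)=O(D)$. This proves (6).

Let $v_j$ separate $[P_j]$ from $[Q_j]$, and put
$$u=\bigvee_{j=0}^J(g_j\wedge v_j).$$
Each disjunct vanishes on $[\tilde F]$. For $a\in P$, let $j$ be the least index such that $g_j$ does not fail on $a$; it exists because $g_J=h_*$. Then $a\in P_j$, and so $u=1$ on $B(a)$.

It remains to bound the sizes of the $v_j$. We have $|[P_j]|\le2^k(|P_j|+\varepsilon_jD)$ and $|[Q_j]|\le2^k|Q_j|$. By (5) and the monotonicity of $H$,
$$H\bigl(|[P_j]|,|[Q_j]|\bigr)=O\bigl(2^k(|P_j|+\varepsilon_jD)\,2^j\bigr).$$
By (6), these quantities sum to $O(2^kD)$. Lemma 1 with $z=s$ now gives the total size
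$$O\bigl(2^kD/\log s+(J+1)s\bigr)=O(2^ks).\qquad\square$$

We turn to the lower bound. In the construction, each true example contains a table, and its missing bits point to a part of this table. An extension of one completion needs to know only one entry of each table. A robust extension determines all the tables.

**Theorem 4** *For all sufficiently large $n$, all $1\le k\le n$, and all $n^6\le s\le2^{n/4}$, there is a pBmb with at most $k$ missing bits per example for which*
$$\mathrm{fc}=O(s)\qquad\text{and}\qquad\mathrm{re}=\Omega(\rho(n,k)\,s).$$

**Proof.** For $k=1$, take the complete truth table of a hardest function of $\lceil\log(s\log s)\rceil$ of the variables. Its size is $\Theta(s)$ by the facts recalled in Section 3.

Let $k\ge2$. We first choose positive integers $t$ and $\kappa$ such that, with $K=2^\kappa$,
$$\kappa+t\le k,\qquad Kt\kappa\le n/4,\qquad Kt=\Omega(\rho(n,k)).\tag{7}$$
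If $k\le2\log n$, take $t=1$ and the largest $\kappa$ satisfying the first two conditions. Then either $K=2^{k-1}$ or $K=\Omega(n/\log n)$, and here $\ell=\Theta(\log n)$. If $k>2\log n$, take $t=\lceil k/16\rceil$ and the largest $\kappa$ satisfying the second condition. The first condition follows from $\kappa\le\log n$. Moreover $K\le4n/k$, so $\kappa\le\ell+1$, and the maximality of $\kappa$ gives $Kt=\Omega(n/\ell)$.

A *table* is a $K\times t$ matrix over an alphabet of $K$ symbols. By the Gilbert–Varshamov bound, there is a set $\Gamma$ of at least $K^{Kt/6}$ tables, any two of which differ in at least a quarter of their entries.

Choose $G=2^\gamma=\Theta(s\log s/\kappa)$. We consider vectors of the form $(y,\tau,j,I)$, where $y\in\mathbb B^\gamma$, $\tau$ is a table, $j$ is a row index, and $I\subseteq\{1,\dots,t\}$. They occupy $\gamma+Kt\kappa+\kappa+t\le n$ bits, and the other bits are set to 0. For each map $\phi:\mathbb B^\gamma\to\Gamma$, define
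$$\tilde T_\phi=\{(y,\phi(y),*,*)\mid y\in\mathbb B^\gamma\},$$
$$F_\phi=\{(y,\tau,j,I)\mid|I|\ge t/4,\ \ \tau_{ji}\ne\phi(y)_{ji}\text{ for all }i\in I\}.$$
A true example has $\kappa+t\le k$ missing bits, and a false example has none.

Let us first show that $\mathrm{fc}(\tilde T_\phi,F_\phi)=O(s)$ for every $\phi$. A completion assigns a pair $(j_y,I_y)$ to each $y$. Consider those $y$ for which $|I_y|\ge t/4$. Some column $i_1$ belongs to at least a quarter of their sets $I_y$. Let $Y_1$ consist of those among them with $i_1\in I_y$. Repeating this with the remaining $y$, we obtain at most $t$ columns $i_r$ and sets $Y_r$, with $|Y_r|\le(3/4)^{r-1}G$.

Let $u_r$ be the function of $\gamma+2\kappa$ variables which is 1 exactly on the triples
$$\bigl(y,\ j_y,\ \phi(y)_{j_yi_r}\bigr),\qquad y\in Y_r.$$
Define
$$f(y,\tau,j,I)=\mathbf 1\bigl[|I|<t/4\bigr]\ \vee\ \bigvee_r\Bigl(\mathbf 1[i_r\in I]\wedge u_r(y,j,\tau_{ji_r})\Bigr).$$
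This function is 1 on every completed true example. If its $r$-th disjunct is 1, then $i_r\in I$ and $\tau_{ji_r}=\phi(y)_{ji_r}$. Hence $f$ vanishes on $F_\phi$. Furthermore,
$$\sum_rH(|Y_r|,GK^2)=\sum_rO\bigl((3/4)^rG(r+\kappa)\bigr)=O(G\kappa)=O(s\log s).$$
By Lemma 1 with $z=\sqrt s$, the $u_r$ have total size $O(s+t\sqrt s)=O(s)$. The rest of $f$ needs $O(n^2)$ gates.

Let us next observe that different maps $\phi$ and $\phi'$ have no common robust extension. Choose $y$ with $\phi(y)\ne\phi'(y)$. In some row $j$, these two tables differ on a set $I$ of at least $t/4$ columns. The vector $(y,\phi'(y),j,I)$ then lies both in $F_\phi$ and in $[\tilde T_{\phi'}]$.

The number of maps is $|\Gamma|^G=2^{\Omega(Kt\,s\log s)}$. Since $Kt\le s$, there are only $2^{O(cKt\,s\log s)}$ functions of size at most $cKts$, for a constant $0<c<1$. If $c$ is small enough, some $\phi$ therefore has $\mathrm{re}(\tilde T_\phi,F_\phi)>cKts$. The theorem follows by (7). $\square$

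Theorems 3 and 4 together give our main conclusion.

**Corollary 2** *Uniformly for $1\le k\le n$,*
$$\max\frac{\mathrm{re}(\tilde T,\tilde F)}{\mathrm{fc}(\tilde T,\tilde F)+n^6}=\Theta\Bigl(\min\Bigl\{2^k,\ \frac n{\log(2n/k)}\Bigr\}\Bigr),$$
*where the maximum is over all pBmbs on $n$ variables with $[\tilde T]\cap[\tilde F]=\emptyset$ and at most $k$ missing bits per example.*

### 5.1 Data with few examples

The pBmbs of Theorem 4 may have exponentially many false examples. For data of polynomial size, the worst-case price is $k$, up to a factor $O(\log^2n)$.

**Theorem 5** *A pBmb with $m$ examples and at most $k$ missing bits per example satisfies*
$$\mathrm{re}=O\bigl(k\log^2(mn)\,(\mathrm{fc}+n)\bigr).$$
*Conversely, for large $n$, all $1\le k\le n$ and all $n^4\le m\le2^{n/4}$, there is such a pBmb with at most $m$ examples, $\mathrm{fc}=O(m/\log m)$ and $\mathrm{re}=\Omega(km/\log m)$.*

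**Proof.** Put $s=\mathrm{fc}+n$. Since $\mathrm{re}=O(mn)$, we may assume $s\le mn$. As in Theorem 3, it suffices to separate $[P]$ from $[\tilde F]$ for a set $P$ of $O(s\log s)$ true examples.

Assign the coordinates at random to $k$ blocks. A given example has at least $u$ missing bits in a given block with probability at most $1/u!$. We can thus fix a partition in which all examples have $O(\log mn)$ missing bits in each block. As in Case 2 of Lemma 2, there is a linear map $h$, now with $b=O(\log mn)$ output bits, for which every test (1) with $a\in P$ rejects $[\tilde F]$.

Compute $h(x|_J)$ for all blocks $J$, using $O(nb)$ gates. For one example $a$, removing the contributions of its missing positions and making the comparisons in (1) takes $O(kb)$ gates. The total size is $O(kbs\log s)$, as claimed.

For the converse, let $t=\lceil k/4\rceil$ and $G=\lfloor m/2t\rfloor$. Take Boolean $t\times t$ matrices $X^1,\dots,X^G$, and let $e_i\in\mathbb B^t$ denote the unit vectors. For each $1\le y\le G$, written in binary, we form the following examples, padded with zeros:

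- for each $i$, the true example $(y,e_i,z)$, where $z_j=*$ if $X^y_{ij}=1$, and $z_j=0$ otherwise;
- for each $j$, the false example $(y,z,e_j)$, where $z_i=*$ if $X^y_{ij}=0$, and $z_i=0$ otherwise.

The true subcubes are disjoint from the false ones, so Lemma 1 gives $\mathrm{fc}=O(m/\log m)$. Every robust extension satisfies $f(y,e_i,e_j)=X^y_{ij}$. There are $2^{\Omega(km)}$ choices of the matrices, and counting circuits gives $\mathrm{re}=\Omega(km/\log m)$ for one of them. $\square$

## 6 Cases of exponential gap

For a class of DNFs defined by the set of permitted terms, full consistency and robust extendibility are equivalent [2, Theorem 3]. In view of the preceding sections, one might expect this equivalence to preserve the number of terms up to a polynomial. It does not, if the number of missing bits is unrestricted.

**Theorem 6** *For every even $n$ there is a pBmb such that each completion has a DNF extension with $O(n^7)$ terms, while every robust DNF has at least $2^{n/12}$ terms.*

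**Proof.** Let $n=2t$. By the Gilbert–Varshamov bound, there is a set $\Gamma\subseteq\mathbb B^t$ of at least $2^{t/6}$ vectors with pairwise distances at least $t/4$. Put $\tilde T=\{(x,\overline x)\mid x\in\Gamma\}$. Let $\tilde F=\{b_1,\dots,b_t\}$, where $b_i$ is 0 in positions $i$ and $t+i$, and is missing elsewhere.

Each term of a robust DNF vanishes on $B(b_i)$, so it contains the positive literal $x_i$ or $x_{t+i}$, for every $i$. Such a term accepts at most one vector of $\tilde T$. This proves the lower bound.

Now let $y_1,\dots,y_t$ be completions of the false examples. The true vectors have pairwise distances at least $n/4$. Hence at most $t$ of them lie at distance less than $n/8$ from some $y_i$. We cover these by their minterms.

For any other true vector $x$, a random list of $w=\lceil\log_{8/7}2t\rceil$ coordinates distinguishes $x$ from all the $y_i$ with probability at least $1/2$. Since $|\tilde T|\le2^t$, there are $t+1$ lists such that one of them works for each such $x$. For each list, take all terms which use exactly its variables and vanish on every $y_i$. The resulting extension has at most $t+(t+1)2^w=O(n^7)$ terms. $\square$

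A similar gap occurs for decision trees. Arrange $n=t^2$ variables in a square. For each row, take the true example which is 1 on that row and missing elsewhere. For each column, take the false example which is 0 on that column and missing elsewhere.

A completion consists of at most $2t$ vectors, and the true ones differ from the false ones. It therefore has a decision tree with at most $2t$ leaves. On the other hand, a path which tests fewer than $t$ variables leaves some row and some column untouched, so it is followed both by a vector of $[\tilde T]$ and by a vector of $[\tilde F]$. Every robust decision tree thus has at least $2^{\sqrt n}$ leaves.

## 7 Conclusion

We have compared the size of a robust extension with the size needed for the hardest completion. For circuits of size at least $n^6$, the worst-case ratio is $\Theta(\min\{2^k,n/\log(2n/k)\})$. For an arbitrary class of VC-dimension $d\ge1$, full consistency yields a majority of $O(k)$ members which is robust on all but $O(d)$ examples. Formula size and circuit depth are also approximately preserved, whereas DNF size and decision tree size are not.

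Our upper bounds assert the existence of small robust extensions, and we do not claim polynomial time algorithms for finding them. The exact ratio for circuits smaller than $n^6$, and its exact dependence on the number of examples, remain open.
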